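# A SHORT CAUCHY ARGUMENT FOR A GENERALIZED SPLIT EQUILIBRIUM ALGORITHM IN HILBERT SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Wang, Liu and An that their algorithm for a solvable monotone generalized split equilibrium problem converges strongly to the solution of least norm. The resolvents are taken to be everywhere defined, as in their paper, and the parameter conditions are weaker than theirs. One identity shows that the iterates form a Cauchy sequence and also identifies the limit. Weak convergence, demiclosedness and the projection theorem are not used. We also show that existence of the resolvents does not follow from the printed hypotheses on the bifunctions, and that, beyond the iterates themselves, it is needed exactly at the limit.

2020 Mathematics Subject Classification: 47J25, 47H09, 47H05.

Keywords: Split equilibrium problem, minimum-norm solution, Halpern iteration, Cauchy sequence.

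## 1. Introduction

For $i=1,2$, let $C_i$ be a nonempty subset of a real Hilbert space $H_i$, and consider a bifunction $F_i:C_i\times C_i\to\mathbb R$ and an operator $A_i:C_i\to H_i$. Put
$$G_i(z,y)=F_i(z,y)+\langle A_iz,y-z\rangle .$$
The *generalized equilibrium problem* for these data has the solution set
$$EP_i=\{z\in C_i: G_i(z,y)\ge0,\ \forall y\in C_i\}.$$
A bounded linear operator $A:H_1\to H_2$ couples the two problems. The *generalized split equilibrium problem* asks for a point of
$$\Omega=\{z\in EP_1: Az\in EP_2\}. \tag{1.1}$$
The case $A_1=A_2=0$ was studied by He [9] and by Kazmi and Rizvi [12].

In 2017, Wang, Liu and An [16] proposed for (1.1) the iteration
$$x_{n+1}=\beta_n(1-\gamma_n)x_n+(1-\beta_n)Tx_n,\qquad T=J_1\big(I-\gamma A^*(I-J_2)A\big). \tag{1.2}$$
Here $J_i$ is a resolvent of $G_i$, and $0<\gamma<2/M^2$ for an upper bound $M>0$ of $\|A\|$. In their setting $\Omega\neq\emptyset$, each $C_i$ is bounded, closed and convex, and each $A_i$ is continuous and monotone. Each $F_i$ is monotone, zero on the diagonal and convex in its second variable. The sequences $\{\beta_n\},\{\gamma_n\}\subset(0,1)$ satisfy

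- (a) $0<\liminf_n\beta_n\le\limsup_n\beta_n<1$;
- (b) $\gamma_n\to0$ and $\sum_n\gamma_n=\infty$;
- (c) $\sum_n|\gamma_{n+1}-\gamma_n|<\infty$ and $\sum_n|\beta_{n+1}-\beta_n|<\infty$.

Their main result [16, Theorem 3.3] is that $\{x_n\}$ converges strongly to $P_\Omega\theta$, the unique point of $\Omega$ nearest to the origin $\theta$.

The recursion (1.2) is a relative of Halpern's iteration [8], and several convergence proofs are known for schemes of this kind; see, for example, [2, 10, 11]. Boţ, Csetnek and Meier [2], like [16], first use bounded variation of the parameters to prove $x_{n+1}-x_n\to\theta$. Chidume and Chidume [3] and Suzuki [15] showed that such a condition is unnecessary for averaged mappings. The shortest arguments known to us use Maingé's two-case method [13], as Kanzow and Shehu do in [11, Theorem 4.1], or a later variant [14, 17]. In Hilbert space these arguments start from the projection $p$ of the anchor onto the fixed point set, and estimate $\langle p,p-x_n\rangle$ by weak compactness and demiclosedness. Quantitative analyses [5, 7] remove weak compactness, but keep an approximate projection argument and need additional estimates.

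In this paper, we compare the iterates with a subsequence of themselves, so the limit need not be known in advance. A single inequality (Lemma 3.2) is applied twice. For the subsequence it gives the Cauchy property, and for a constant sequence it shows that the limit has least norm. Condition (c) and the boundedness of $C_i$ are not needed.

One point in the statement requires care. Throughout [16] the resolvents are taken to be everywhere defined, on the strength of [16, Lemma 2.2]. This does not follow from the hypotheses listed above, and without it the printed theorem is false (Example 3.6). We therefore prove that every sequence generated by the algorithm converges strongly, and that its limit is $P_\Omega\theta$ if and only if $T$ is defined there. For everywhere defined resolvents, this contains the whole theorem of [16].

## 2. Preliminaries

Throughout this section, $C$ is a nonempty subset of a real Hilbert space $H$.

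**Definition 2.1.** A bifunction $G:C\times C\to\mathbb R$ is *monotone* if $G(z,y)+G(y,z)\le0$ for all $y,z\in C$. An operator $B:C\to H$ is *monotone* if $\langle Bz-By,z-y\rangle\ge0$ for all $y,z\in C$.

Given a monotone $G$ and $t>0$, the *resolvent* $J$ of $G$ with parameter $t$ is defined by
$$z=Jx\iff z\in C\ \text{ and }\ tG(z,y)\ge\langle x-z,y-z\rangle,\quad\forall y\in C. \tag{2.1}$$
Its domain consists of those $x\in H$ for which such a $z$ exists. By (2.1),
$$Jz=z\iff z\in C\ \text{ and }\ G(z,y)\ge0,\quad\forall y\in C. \tag{2.2}$$
The following standard lemma shows in particular that $z$ in (2.1) is unique.

**Lemma 2.2.** *Suppose that $(x,z)$ and $(x',z')$ satisfy* (2.1)*, and put $e=x-z$, $e'=x'-z'$. Then*
$$\|z-z'\|\le\|x-x'\|,\qquad \|e-e'\|^2\le\langle x-x',e-e'\rangle .$$

*Proof.* Test the two inequalities with $y=z'$ and $y=z$, respectively, and add them. Monotonicity gives $\langle e-e',z-z'\rangle\ge0$. Both claims follow, since $x-x'=(z-z')+(e-e')$. □

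We also use the familiar identity
$$
\begin{aligned}
\|bx+cw-y\|^2={}&a\|y\|^2+b\|x-y\|^2+c\|w-y\|^2\\
&-ab\|x\|^2-ac\|w\|^2-bc\|x-w\|^2 ,
\end{aligned}\tag{2.3}
$$
valid for $x,w,y\in H$ and $a+b+c=1$. It is checked by expanding the squares.

## 3. Main Results

We keep the notation of (1.1) and assume that $F_i$ and $A_i$ are monotone and that $\Omega\ne\emptyset$. Then $G_1$ and $G_2$ are monotone. Let $J_1,J_2$ be their resolvents with parameters $r,s>0$; these are written $T_r^{F_1},T_s^{F_2}$ in [16]. Fix $M>0$ with $M\ge\|A\|$, and fix $\gamma\in(0,2/M^2)$. Let $D\subset H_1$ be the domain of the composition $T$ in (1.2). Thus $D=H_1$ when the resolvents are everywhere defined.

**Algorithm A** ([16]). Take $x_0\in C_1$ and $\{\beta_n\},\{\gamma_n\}\subset(0,1)$. For $n\ge0$, compute
$$
\begin{cases}
u_n=J_2Ax_n,\\
v_n=x_n-\gamma A^*(Ax_n-u_n),\\
w_n=J_1v_n,\\
x_{n+1}=\beta_n(1-\gamma_n)x_n+(1-\beta_n)w_n .
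\end{cases}
$$

This is the form analysed in [16]; see formula (3.1) there and Remark 3.7 below. As in [16], we consider an infinite run of the algorithm, so the stopping test is omitted. Thus $x_n\in D$ and $w_n=Tx_n$ for all $n$.

The first lemma is the usual computation for split problems, as in [16, (3.2)].

**Lemma 3.1.** *The mapping $T:D\to H_1$ is nonexpansive, and its fixed point set is $\Omega$.*

*Proof.* For $x,x'\in D$, put $e=Ax-J_2Ax$ and $e'=Ax'-J_2Ax'$. By Lemma 2.2,
$$
\begin{aligned}
\|Tx-Tx'\|^2&\le\|x-x'-\gamma A^*(e-e')\|^2\\
&\le\|x-x'\|^2-2\gamma\langle Ax-Ax',e-e'\rangle+\gamma^2M^2\|e-e'\|^2\\
&\le\|x-x'\|^2-\gamma(2-\gamma M^2)\|e-e'\|^2 .
\end{aligned}\tag{3.1}
$$
So $T$ is nonexpansive. By (2.2), every $x'\in\Omega$ lies in $D$ and has $e'=0$ and $Tx'=x'$. Conversely, if $Tx=x$, then (3.1) with $x'\in\Omega$ forces $e=0$. Hence $J_2Ax=Ax$ and $J_1x=x$, that is, $x\in\Omega$. □

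The point $x_{n+1}$ is a convex combination of $\theta$, $x_n$ and $w_n$, with weights
$$a_n=\beta_n\gamma_n,\qquad b_n=\beta_n(1-\gamma_n),\qquad c_n=1-\beta_n .$$
Define
$$\varphi_n=b_n\|x_n\|^2+c_n\|w_n\|^2+\frac{b_nc_n}{a_n}\|x_n-w_n\|^2,\qquad L=\liminf_{n\to\infty}\varphi_n\in[0,\infty].$$
Then (2.3) reads
$$\|x_{n+1}-y\|^2=b_n\|x_n-y\|^2+c_n\|w_n-y\|^2+a_n(\|y\|^2-\varphi_n),\quad\forall y\in H_1. \tag{3.2}$$

**Lemma 3.2.** *Suppose that $\sum_n a_n=\infty$. If $\{y_k\}\subset D$ is bounded and $\|y_k-Ty_k\|\to0$, then*
$$L+\limsup_{n\to\infty}\,\limsup_{k\to\infty}\|x_n-y_k\|^2\le\limsup_{k\to\infty}\|y_k\|^2 .$$

*Proof.* Put $d_n=\limsup_k\|x_n-y_k\|^2$ and $\rho=\limsup_k\|y_k\|^2$. These numbers are finite. By Lemma 3.1,
$$\|w_n-y_k\|\le\|x_n-y_k\|+\|Ty_k-y_k\|.$$
Taking $y=y_k$ in (3.2) and letting $k\to\infty$, we get
$$d_{n+1}\le(1-a_n)d_n+a_n(\rho-\varphi_n).$$
Fix a real number $\ell<L$. For all large $n$ we have $\varphi_n\ge\ell$, and so
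$$d_{n+1}+\ell-\rho\le(1-a_n)(d_n+\ell-\rho).$$
Since $\prod_{n\ge N}(1-a_n)=0$ for every $N$, iteration gives $\ell+\limsup_n d_n\le\rho$. Let $\ell\uparrow L$. □

The convergence theorem now follows.

**Theorem 3.3.** *Under the assumptions of this section, let $\{x_n\}$ be generated by Algorithm A with*
$$\sum_{n=0}^\infty\beta_n\gamma_n=\infty,\qquad\lim_{n\to\infty}\frac{\gamma_n}{1-\beta_n}=0. \tag{3.3}$$
*Then $\{x_n\}$ converges strongly to a point $x^*$. This point is the unique element of least norm of $\Omega$ if and only if $x^*\in D$. In particular, if the resolvents are everywhere defined, then $x_n\to P_\Omega\theta$.*

*Proof.* Lemma 3.2 for a constant sequence $y_k=q\in\Omega$ gives
$$L+\limsup_{n\to\infty}\|x_n-q\|^2\le\|q\|^2,\quad\forall q\in\Omega. \tag{3.4}$$
Hence $L<\infty$. Choose a subsequence with $\varphi_{n_k}\to L$, and now put $y_k=x_{n_k}$. The definition of $\varphi_n$ shows that
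$$\|x_n-w_n\|^2\le\frac{a_n}{b_nc_n}\,\varphi_n,\qquad \min\{\|x_n\|^2,\|w_n\|^2\}\le\frac{\varphi_n}{1-a_n}.$$
By (3.3), both $a_n/(b_nc_n)$ and $a_n$ tend to $0$. Therefore
$$\|y_k-Ty_k\|\to0,\qquad\limsup_{k\to\infty}\|y_k\|^2\le L. \tag{3.5}$$
Lemma 3.2 for this sequence says that $\delta_n=\limsup_k\|x_n-y_k\|$ tends to $0$. Since $\|x_n-x_m\|\le\delta_n+\delta_m$, the sequence $\{x_n\}$ is Cauchy.

Let $x^*$ be its limit. By (3.5), $\|x^*\|^2\le L$, so (3.4) yields
$$\|x^*\|^2+\|x^*-q\|^2\le\|q\|^2,\quad\forall q\in\Omega. \tag{3.6}$$
If $x^*\in D$, then $Tx^*=\lim_kTy_k=x^*$. Thus $x^*\in\Omega$, and by (3.6) every other point of $\Omega$ has larger norm. The converse holds because $\Omega\subset D$. □

Conditions (a) and (b) imply (3.3). We thus recover the theorem of Wang, Liu and An, without (c).

**Corollary 3.4.** *In the setting of* [16] *described in Section* 1*, with everywhere defined resolvents, conditions* (a) *and* (b) *imply that the sequence generated by Algorithm A converges strongly to $P_\Omega\theta$.*

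**Remark 3.5.** The classical sufficient condition for the existence of resolvents is the following ([1]; [4, Lemma 2.12]). Let $C$ be nonempty, closed and convex. Let $G$ be monotone, zero on the diagonal, and convex and lower semicontinuous in its second variable, and suppose that
$$\limsup_{\tau\downarrow0}G(\tau z+(1-\tau)x,y)\le G(x,y),\quad\forall x,y,z\in C.$$
Then (2.1) has a solution $z$ for every $x\in H$ and $t>0$. These properties pass from $F_i$ to $G_i$ when $A_i$ is continuous and monotone, so $D=H_1$ in that case. This existence theorem is not used in the proofs above.

The next example shows that the condition $x^*\in D$ can fail under the printed hypotheses of [16].

**Example 3.6.** Let $H_1=H_2=\mathbb R^2$, $C_1=C_2=[0,1]^2$, $A=I$, $A_1=A_2=0$, $F_2=0$ and $M=\gamma=r=s=1$. Let $F_1(z,y)=f(y)-f(z)$, where
$$f(\xi,\eta)=\begin{cases}\xi^2/2,&\xi>0,\\ 1-\eta,&\xi=0.\end{cases}$$
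The function $f-\xi^2/2$ is nonnegative and affine on the edge $\xi=0$, and zero on the rest of the square. It is therefore convex, and so is $f$. The set $\Omega$ consists of the only minimizer $(0,1)$ of $f$. With $\beta_n=1/2$ and $\gamma_n=1/(n+2)$, all the printed hypotheses of [16, Theorem 3.3] hold.

Let $x=(\xi,0)$ with $0<\xi\le1$. Then $J_2x=x$. Also $J_1x=x/2$, because
$$f(y)-f(x/2)\ge\frac{y_1^2}{2}-\frac{\xi^2}{8}\ge\frac\xi2\Big(y_1-\frac\xi2\Big),\quad\forall y=(y_1,y_2)\in C_1 .$$
Starting from $x_0=(1,0)$, every step is thus defined and has $w_n\ne x_n$, and
$$x_{n+1}=\Big(\frac34-\frac{\gamma_n}2\Big)x_n .$$
Hence $x_n\to(0,0)$, whereas $P_\Omega\theta=(0,1)$. By Theorem 3.3, $T$ is undefined at $(0,0)$.

**Remark 3.7.** Step 2 of the algorithm in [16] prints $A_1v_n$ where the resolvent has $A_1w_n$. This is a misprint: $v_n$ need not lie in the domain of $A_1$, and the proof in [16] uses $w_n=J_1v_n$ throughout.

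The literal version can fail to converge to $P_\Omega\theta$. In Example 3.6, replace both squares by the closed unit disc, $F_1$ by $0$, and $A_1$ by rotation through $\pi/2$. Then $\Omega=\{\theta\}$, and the literal step makes $w_n$ the projection of $x_n-A_1x_n$ onto the disc. Inductively $\langle x_{n+1},x_n\rangle>0$, so no iterate is $\theta$. If $x_n\to\theta$, then for all large $n$
$$\|x_{n+1}\|^2=\big((1-a_n)^2+\tfrac14\big)\|x_n\|^2>\|x_n\|^2,$$
a contradiction.

**Remark 3.8.** Several ingredients of the proof are known.

- The scalar iteration in Lemma 3.2 is the elementary case of Xu's lemma [18, Lemma 2.5].
- The function $x\mapsto\limsup_k\|x-y_k\|$ comes from the method of asymptotic centers [6].
- Dividing the residual term by $a_n$ and passing to a subsequence that realizes an extreme limit is a known device; cf. [17].
- Halpern [8] gave an argument without weak compactness for the implicit approximating path; see the discussion in [7].

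The step that we have not found in earlier work is to use that subsequence itself as the comparison point in (3.2). Because $\varphi_n$ does not depend on $y$, the number $L$ then appears on both sides of Lemma 3.2 and cancels. This step replaces the preliminary bound on $\{x_n\}$, the closedness and convexity of $\Omega$, the projection theorem and its variational inequality, weak compactness, and demiclosedness. It also needs neither an estimate of $x_{n+1}-x_n$ nor a division into cases.

## References

[1] E. Blum and W. Oettli, *From optimization and variational inequalities to equilibrium problems*, Math. Student, **63** (1994), 123–145.

[2] R.I. Boţ, E.R. Csetnek and D. Meier, *Inducing strong convergence into the asymptotic behaviour of proximal splitting algorithms in Hilbert spaces*, Optim. Methods Softw., **34** (2019), 489–514; arXiv:1609.01627.

[3] C.E. Chidume and C.O. Chidume, *Iterative approximation of fixed points of nonexpansive mappings*, J. Math. Anal. Appl., **318** (2006), 288–295.

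[4] P.L. Combettes and S.A. Hirstoaga, *Equilibrium programming in Hilbert spaces*, J. Nonlinear Convex Anal., **6** (2005), 117–136.

[5] B. Dinis and P. Pinto, *Quantitative results on the multi-parameters proximal point algorithm*, J. Convex Anal., **28** (2021), 729–750.

[6] M. Edelstein, *The construction of an asymptotic center with a fixed-point property*, Bull. Amer. Math. Soc., **78** (1972), 206–208.

[7] F. Ferreira, L. Leuştean and P. Pinto, *On the removal of weak compactness arguments in proof mining*, Adv. Math., **354** (2019), 106728; arXiv:1810.01508.

[8] B. Halpern, *Fixed points of nonexpanding maps*, Bull. Amer. Math. Soc., **73** (1967), 957–961.

[9] Z.H. He, *The split equilibrium problem and its convergence algorithms*, J. Inequal. Appl., **2012**, 2012:162.

[10] N. Hussain, G. Marino, L. Muglia and B.A.S. Alamri, *On some Mann's type iterative algorithms*, Fixed Point Theory Appl., **2015**, 2015:17.

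[11] C. Kanzow and Y. Shehu, *Generalized Krasnoselskii–Mann-type iterations for nonexpansive mappings in Hilbert spaces*, Comput. Optim. Appl., **67** (2017), 595–620.

[12] K.R. Kazmi and S.H. Rizvi, *Iterative approximation of a common solution of a split equilibrium problem, a variational inequality problem and a fixed point problem*, J. Egypt. Math. Soc., **21** (2013), 44–51.

[13] P.E. Maingé, *Strong convergence of projected subgradient methods for nonsmooth and nonstrictly convex minimization*, Set-Valued Anal., **16** (2008), 899–912.

[14] S. Saejung and P. Yotkaew, *Approximation of zeros of inverse strongly monotone operators in Banach spaces*, Nonlinear Anal., **75** (2012), 742–750.

[15] T. Suzuki, *A sufficient and necessary condition for Halpern-type strong convergence to fixed points of nonexpansive mappings*, Proc. Amer. Math. Soc., **135** (2007), 99–106.

[16] S. Wang, X. Liu and Y.S. An, *A new iterative algorithm for generalized split equilibrium problem in Hilbert spaces*, Nonlinear Funct. Anal. Appl., **22** (2017), 911–924.

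[17] Y. Wang, F. Wang and H.K. Xu, *Error sensitivity for strongly convergent modifications of the proximal point algorithm*, J. Optim. Theory Appl., **168** (2016), 901–916.

[18] H.K. Xu, *Iterative algorithms for nonlinear operators*, J. London Math. Soc., **66** (2002), 240–256.
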